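# Anonymous Search: Lower Bounds for DUCT-Style Sampling on Pairwise Distributed Constraint Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

DUCT samples the search space of a Distributed Constraint Optimization Problem (DCOP) and keeps separate statistics for every context. This paper asks how much better confidence bounds, backups or stopping rules could gain. We study *anonymous* tree search, in which contexts are not merged and a value cannot be recognized from one context to the next. On complete constraint graphs this class contains DUCT with random tie-breaking. It also allows central control, unlimited computation and dynamic variable orders.

We prove two unconditional lower bounds for this class, using only pairwise constraints with costs 0 and 1. Fix the constraint graph and let the domain size $d$ grow. First, on every connected graph $G$, finding an optimal solution takes $\Theta(d^{\mathrm{td}(G)-1})$ search nodes in the worst case, where $\mathrm{td}$ is treedepth. Second, on the complete graph with $n$ variables, there are satisfiable instances on which $o(d^{t+1})$ nodes leave at least a fraction $1-2t/(n-1)$ of the constraints violated, with probability tending to one. For the complete graph with a prescribed variable order, we determine the limiting minimax regret exactly for budgets between $nd^t$ and $o(d^{t+1})$.

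## 1 Introduction

Bandit-based sampling was brought to Distributed Constraint Optimization in (Ottens, Dimitrakakis, and Faltings 2012; 2017). Their algorithm, DUCT, adapts UCT (Kocsis and Szepesvári 2006) to a pseudo-tree. In experiments it handles problems whose tables are too large for DPOP (Petcu and Faltings 2005). Its regret bounds rest on an assumption about the number of poor solutions. The accompanying lower bound scrambles the whole solution space by a random bijection, which destroys the decomposition into constraints. This leaves room for a better sampler that exploits small constraints and needs no further assumption.

This paper bounds that room. We keep the random bijection, but apply it separately to the values in each context and leave the constraints intact. The result is a class of *anonymous* algorithms, which search a tree without merging contexts. On complete constraint graphs, it contains DUCT with random tie-breaking, under any confidence bound, backup or stopping rule based on the observed costs. For this class and pairwise constraints we show the following.

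- On every fixed connected graph, the cost of finding an optimum has exponent exactly $\mathrm{td}(G)-1$ in the domain size $d$. On complete graphs this is the exponent of DPOP's largest message.
- On a fixed complete graph with a prescribed order and large domains, take a budget between $nd^t$ and $o(d^{t+1})$. Then enumerating $t$ variables and completing greedily has asymptotically optimal worst-case regret. Dynamic ordering lowers this limit by at most $t(t+1)/(n(n-1))$.
- On complete graphs with $n=\Theta(\log d)$, even expected regret $1/2$ requires $d^{\Omega(\log d)}$ nodes. This exponent is optimal up to a constant factor.

The difficulty is that pairwise costs hide little. An algorithm may violate a constraint on purpose and watch the effect, and it may compare exact histograms of costs. Our constructions balance these histograms for every order the algorithm is allowed to use.

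We know of no earlier lower bounds for this class. The examples in (Coquelin and Munos 2007) and (Orseau and Munos 2024) defeat particular selection rules. The closest model is the "drunk" backtracking of (Alekhnovich, Hirsch, and Itsykson 2005), which picks values at random and takes exponential time on some satisfiable formulas. A drunk algorithm must refute a subtree before leaving it, whereas ours may sample subtrees, compare them and return. Black-box tree exploration has been studied for graph isomorphism (Anders and Schweitzer 2020). Treedepth governs monotone and symmetric formulas for homomorphism polynomials (Komarath, Pandey, and Rahul 2023; Dwivedi, Pago, and Seppelt 2026), but those results do not concern adaptive search. Finally, a quasi-polynomial time lower bound for dense problems is known under the Exponential Time Hypothesis (Aaronson, Impagliazzo, and Moshkovitz 2014). Ours covers fewer algorithms, but needs no hypothesis and holds when computation is free.

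Section 2 fixes the problem and Section 3 defines anonymous search. Section 4 proves the bounds, Section 5 compares them, and Section 6 lists what remains open.

## 2 Distributed Constraint Optimization

Each agent owns one variable, and every constraint involves two variables.

**Definition 1.** *A pairwise DCOP consists of*

- *a connected constraint graph $G=(V,E)$, with $V=\{1,\dots,n\}$ and $n\ge2$;*
- *a domain $D_j$ of size at most $d$ for each $j\in V$;*
- *a constraint $f_{ij}:D_i\times D_j\to[0,1]$ for each edge $ij\in E$.*

The normalized cost of an assignment is
$$f(\mathbf x)\triangleq\frac1{|E|}\sum_{ij\in E}f_{ij}(x_i,x_j).$$
Its minimum is $f^*$, and the *regret* of an algorithm that returns $\mathbf x$ is $f(\mathbf x)-f^*$. A constraint is *satisfied* when its cost is 0. We write $[\,\cdot\,]$ for the indicator of a condition.

The *treedepth* of a connected set $C\subseteq V$ is 1 if $|C|=1$. Otherwise,
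$$\mathrm{td}(C)\triangleq1+\min_{j\in C}\max_{C'}\mathrm{td}(C'),\tag{1}$$
where $C'$ ranges over the components of $C\setminus\{j\}$. We set $\mathrm{td}(G)=\mathrm{td}(V)$. The complete graph has treedepth $n$.

## 3 Anonymous Search

### Notation and Concepts

We use an AND/OR tree (Dechter and Mateescu 2007) in which the next variable can be chosen freely.

**Definition 2 (Search Tree).** *An OR node is a pair $(C,a)$, where $C$ is a connected set of unassigned variables and $a$ is the sequence of assignments leading to the node. The root is $(V,\emptyset)$. A* move *at $(C,a)$ assigns a value $v\in D_j$ to some $j\in C$. Its* cost vector *is*
$$\big(f_{ij}(a_i,v)\big)_{i\notin C,\ ij\in E}.$$
*The move has one child OR node for each component of $C\setminus\{j\}$.*

Moves play the role of AND nodes, and from here on "node" means OR node. All neighbors of $C$ are assigned in $a$, so cost vectors are well defined. A *solution tree* contains the root, one move at each of its nodes, and all children of these moves. It assigns every variable, and each constraint appears in exactly one of its cost vectors.

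### Anonymous Algorithms

At every node, and for every $j\in C$, the values in $D_j$ are numbered by an independent, uniformly random bijection. We call these numbers *handles*. The *name* of a node lists the variables, handles and components that lead to it.

**Definition 3.** *An anonymous algorithm* opens *nodes by name. It starts with the root and may then open any child of an opened node. Opening a node reveals its* table, *which gives the cost vector of every variable in $C$ and every handle. The algorithm returns a solution tree all of whose nodes it has opened. It has* budget *$Q$ if it never opens more than $Q$ nodes, whatever tables it receives.*

The algorithm may be randomized, may use unlimited time and memory, and may depend on the instance. Only the bijections are hidden from it. On the complete graph, it has *fixed order* if it always assigns the variables in the order $1,\dots,n$.

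### The RANDOM and DUCT Algorithms

On a complete graph, the pseudo-tree is a path and each context contains all ancestors, so no contexts merge. DUCT and its baseline RANDOM choose a value using only its local cost and the statistics stored for it under the current context. Suppose that untried values are taken in random order and that ties are broken at random. Renumbering the values in each context then leaves the distribution of the run unchanged. Both algorithms are therefore anonymous, with fixed order along their pseudo-tree, and $T$ samples use a budget of at most $nT$. They remain anonymous if their bounds, backups or stopping rules are replaced by any other functions of the observed costs and visit counts.

Algorithms that recognize a value across contexts are outside the class. These include DPOP, local search and Distributed Gibbs (Nguyen, Yeoh, and Lau 2013), as well as DUCT on graphs where contexts merge.

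## 4 Theoretical Analysis

### Upper Bounds

We first record three benchmarks. Part (a) is pseudo-tree search (Freuder and Quinn 1985). Part (c) is exhaustive sampling (Arora, Karger, and Karpinski 1995; Aaronson, Impagliazzo, and Moshkovitz 2014), arranged to be anonymous.

**Theorem 1.** *Anonymous algorithms can achieve the following.*

*(a) On any connected $G$, regret 0 with budget $nd^{\mathrm{td}(G)-1}$.*

*(b) On the complete graph, with fixed order and $0\le t\le n-1$, regret at most $\binom{n-t}2/\binom n2$ with budget $nd^t$.*

*(c) On the complete graph, for any integer $k\ge1$, expected regret at most $\sqrt{32\ln(2d)/k}$ with budget $nd^k$.*

*Proof.* For (a), branch at each node on a variable that attains the minimum in (1), chosen as a function of $C$, and open all children. Each variable is branched on in at most $d^{\mathrm{td}(G)-1}$ nodes. Return the best solution tree.

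In (b) and (c), we enumerate some variables, complete each branch along one path, and return the best result. This respects the budgets. It suffices to analyze the branch that agrees with an optimum $\mathbf x^*$ on the enumerated variables.

For (b), enumerate $x_1,\dots,x_t$. Give each later variable $j$ a value whose cost vector has the least sum. The value $x_j^*$ is available, and at most $j-1-t$ earlier variables differ from $\mathbf x^*$. The unnormalized excess cost is thus at most $\sum_{j>t}(j-1-t)=\binom{n-t}2$.

For (c), draw $i_1,\dots,i_k$ independently and uniformly from $V$, and enumerate these variables. Assign the others in increasing order, giving $j$ a value $v$ that minimizes
$$\sum_{i<j}f_{ij}(x_i,v)+\frac nk\sum_{l:\,i_l>j}f_{i_lj}(x_{i_l},v).$$
All these terms are in the current table. On the branch considered, the second term is an unbiased estimate of $\sum_{i>j}f_{ij}(x_i^*,v)$. Let $e_j$ be its largest absolute error over $v$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give $\mathbb E\,e_j\le n\sqrt{\ln(2d)/(2k)}$.

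Now change $\mathbf x^*$ into $\mathbf x$ one coordinate at a time, in increasing order. Step $j$ adds at most $2e_j$ to the unnormalized cost. Summing and dividing by $\binom n2\ge n^2/4$ gives the claim. □

### Optimal Solutions

The exponent in Theorem 1(a) cannot be lowered on any graph.

**Theorem 2.** *Let $G$ be connected with maximum degree $\Delta$, and let $M\ge4$ be an integer. There is a pairwise DCOP on $G$ with costs in $\{0,1\}$, domains of size at most $M(n+2)^{\Delta-1}$ and $f^*=0$, on which every anonymous algorithm with budget $Q$ finds an optimum with probability at most*
$$Q\,(4/M)^{\mathrm{td}(G)-1}.$$

The construction is a flow system in the tradition of (Tseitin 1968) and (Cai, Fürer, and Immerman 1992). The added feature is that all but a fraction $1/M$ of each domain injects a unit of flow that nothing can absorb.

Let $q=n+2$ and $z\in\mathbb Z_q^V$. A value of variable $j$ consists of a *status* $s_j\in\{0,\dots,M-1\}$ and a label $y_{j,e}\in\mathbb Z_q$ for each edge $e$ at $j$, subject to
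$$\sum_{e\ni j}y_{j,e}=[s_j\ne0]+z_j.\tag{2}$$
The constraint on $e=ij$ costs 0 if $y_{i,e}+y_{j,e}=0$, and 1 otherwise.

The hard instance $F$ has $z=0$, and the all-zero assignment has cost 0 in it. The comparison instance $F^\dagger$ has $z=(1,0,\dots,0)$. It has no assignment of cost 0, since summing (2) over $j$ would make an integer between 1 and $n+1$ vanish modulo $q$.

In either instance, define the *charge* of a node $(C,a)$ by
$$c\triangleq\sum_{j\in C}z_j+\sum_{e=ij:\ i\notin C,\ j\in C}y_{i,e}.$$
Consider a move on $j\in C$, and let $C_1,\dots,C_r$ be the components of $C\setminus\{j\}$. Let $c_1,\dots,c_r$ be the charges of the children. For each edge $e=ij$ with $i\notin C$, put $\delta_e=y_{i,e}+y_{j,e}$. Equation (2) becomes
$$\sum_e\delta_e+\sum_{l=1}^rc_l=c+[s_j\ne0].\tag{3}$$
Each $C_l$ contains a neighbor of $j$. Hence every solution $(s_j,\delta,c_1,\dots,c_r)$ of (3) arises from exactly $\mu=q^{g-r}$ values, where $g$ is the number of neighbors of $j$ in $C$.

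Let $L_k=\{0,-1,\dots,-k\}\subseteq\mathbb Z_q$. The *type* of a node is its charge if this lies in $L_{|C|}$, and the symbol $\dagger$ otherwise. Since $1\notin L_n$, the roots of $F$ and $F^\dagger$ have types $0$ and $\dagger$.

The *class* of a move on $j$ is $(P,\tau)$, where $P=\{e:\delta_e\ne0\}$ and $\tau=(\tau_1,\dots,\tau_r)$ lists the types of its children. The set $P$ determines the cost vector. Two nodes with the same set $C$ are *isomorphic* if, for each $j\in C$, their moves on $j$ can be matched so that matched moves have equal cost vectors and isomorphic children.

**Lemma 1.** *Fix $C$, $j$ and a class $(P,\tau)$, and let $I=\{l:\tau_l=\dagger\}$. There is an integer $N\ge0$ such that the class contains $\mu MN$ moves at every node of type $\dagger$, and*
$$\mu MN+\mu\,(-1)^{|P|+|I|}\,\big[\tau\in\{0,\dagger\}^r\big]\tag{4}$$
*moves at every node of type 0. Moreover, nodes with the same set $C$ and the same type are isomorphic.*

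*Proof.* Let $N_x$ count the vectors $(\delta,c_1,\dots,c_r)$ in the class whose coordinates sum to $x$. By (3), at charge $c$ the class has
$$\mu\big(N_c+(M-1)N_{c+1}\big)\tag{5}$$
moves. The indicator of the class is
$$\prod_{e\notin P}[\delta_e=0]\prod_{e\in P}\big(1-[\delta_e=0]\big)\prod_{l\notin I}[c_l=\tau_l]\prod_{l\in I}\big(1-[c_l\in L_{|C_l|}]\big).$$
Expand this product. A term that leaves some coordinate unrestricted contributes the same amount to every $N_x$. Let $N$ be the total of these contributions.

One term remains, with sign $(-1)^{|P|+|I|}$. It requires $\delta=0$, $c_l\in L_{|C_l|}$ for all $l$, and $c_l=\tau_l$ for $l\notin I$. The sum of such a vector lies in $L_{|C|-1}$. Since $\sum_l|C_l|<q$, the sum is 0 only if every $c_l$ is 0. Therefore $N_x=N$ for $x\notin L_{|C|-1}$, and in particular $N=N_1\ge0$. Also,
$$N_0=N+(-1)^{|P|+|I|}\big[\tau\in\{0,\dagger\}^r\big].$$
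If $c\notin L_{|C|}$, then neither $c$ nor $c+1$ lies in $L_{|C|-1}$. Substituting in (5) gives both counts.

The size of every class thus depends only on $C$, $j$ and the type of the node. The last claim follows by induction on $|C|$. □

To measure how hard types $0$ and $\dagger$ are to tell apart, we use a coupling. Two nodes with the same set $C$ have subtrees of the same shape, so the same relative names apply to both.

**Definition 4.** *Two such nodes are $\eta$-close if the handles of their subtrees, each with its correct distribution, can be drawn jointly with a set $Z$ of names, called* alarms, *so that:*

1. *every name outside $Z$ has the same table in both subtrees;*
2. *any randomized algorithm that explores the subtree, and is halted when it opens an alarm, is halted with probability at most $\eta\,\mathbb E W$. Here $W$ is the number of nodes it opens, including the alarm.*

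By the first condition, the halted run is the same in both subtrees. The definition is therefore symmetric.

The next lemma gains a factor $M/4$ for each unit of treedepth. Its last step is a direct-sum argument, similar in purpose to the AND-composition bound of (Göös et al. 2018).

**Lemma 2.** *Nodes of types $0$ and $\dagger$ with the same set $C$ are $(4/M)^{\mathrm{td}(C)-1}$-close.*

*Proof.* We use induction on $|C|$. If $|C|=1$, declare the node itself an alarm. Otherwise, let $X$ have type 0, let $Y$ have type $\dagger$, and put $\eta=(4/M)^{\mathrm{td}(C)-2}$.

*Blocks.* Fix $j\in C$. By (1), we can number the components so that $\mathrm{td}(C_1)\ge\mathrm{td}(C)-1$. By induction and $M\ge4$, types $0$ and $\dagger$ on $C_1$ are $\eta$-close.

Pair the classes with $\tau\in\{0,\dagger\}^r$ that differ only in $\tau_1$. By (4), one class of each pair has $\mu$ fewer moves at $X$ than at $Y$, and its partner has $\mu$ more. All other classes have equal sizes at $X$ and $Y$.

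A deficient class has $\mu MN-\mu\ge0$, so $N\ge1$. We can thus select $\mu$ disjoint *blocks* of $M$ moves of $Y$ inside it. Designate any one move in each block. There is then a bijection from the moves of $Y$ to those of $X$ that sends designated moves to the partner class and preserves the class of every other move. It preserves all cost vectors.

*The coupling.* Do this for every $j$, choosing the designated moves uniformly and independently. Draw the handles at $Y$ uniformly, and carry them to $X$ by the bijections. For the first child of a designated move, use an independent copy of the inductive coupling, and put its alarms in $Z$. All other matched children are isomorphic by Lemma 1, and we carry their handles across by an isomorphism. Both sides have the correct distribution, and condition 1 holds.

*One block.* Fix a block, and consider the subtrees of the first children of its $M$ moves. Let $W_b$ be the number of nodes opened in them. We claim that
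$$\mathbb P(\text{halted in this block})\le\frac{4\eta}M\,\mathbb E W_b.\tag{6}$$
Different blocks have disjoint subtrees, so summing (6) over the blocks proves the lemma.

On the side of $Y$, the $M$ subtrees all have the same type. Generate each of them from its own copy of the inductive coupling, with alarm sets $Z_1,\dots,Z_M$. Then choose the designated index $p$ independently. The actual alarms of the block are $Z_p$.

Run the algorithm on $Y$, obeying the alarms of other blocks but ignoring those of this block. This run is independent of $p$. Measure time by the number of nodes opened in the $M$ subtrees. Let $\sigma$ be the total time, and let $\sigma_i$ be the first time a name in $Z_i$ is opened, with $\sigma_i=\infty$ if none is. With $R=|\{i:\sigma_i<\infty\}|$, we have
$$\mathbb P(\text{halted in this block})=\frac{\mathbb ER}M,\qquad W_b=\min(\sigma_p,\sigma).$$

Let $h=\lceil M/2\rceil$, and let $\sigma'$ be the minimum of $\sigma$ and the $h$-th smallest $\sigma_i$. Seen from subtree $i$, the run up to time $\min(\sigma',\sigma_i)$ is an algorithm as in Definition 4. It simulates everything outside subtree $i$ with its own randomness, and it stops once $h$ other subtrees of the block have raised an alarm. Hence $\mathbb P(\sigma_i\le\sigma')$ is at most $\eta$ times the expected number of nodes opened in subtree $i$ by time $\sigma'$. Summing over $i$ gives
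$$\mathbb E\min(R,h)\le\eta\,\mathbb E\sigma'.$$
Now $R\le2\min(R,h)$. Moreover, at least $M/2$ indices satisfy $\min(\sigma_i,\sigma)\ge\sigma'$, so $\mathbb E\sigma'\le2\,\mathbb EW_b$. Together these give (6). □

*Proof of Theorem 2.* Couple the roots of $F$ and $F^\dagger$ by Lemma 2. The algorithm opens an alarm with probability at most $Q(4/M)^{\mathrm{td}(G)-1}$. If it opens none, its solution tree has the same cost vectors in both instances. Its cost is then positive, because $F^\dagger$ has no assignment of cost 0. □

### Approximate Solutions

Theorem 2 only forces one violated constraint. A different construction forces many.

**Theorem 3.** *Let $0\le t\le n-2$ and $M\ge1$ be integers, and put $K=\sum_{k=0}^t3^k\binom{n-1}k$. For each statement below, there is a pairwise DCOP on the complete graph, with costs in $\{0,1\}$, domains of size at most $KM$ and $f^*=0$, for which it holds.*

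*(a) Every anonymous algorithm with budget $Q$ has regret at least $1-\frac{2t}{n-1}$, except with probability at most $Q\binom{n-1}{t+1}M^{-(t+1)}$.*

*(b) Every fixed-order anonymous algorithm with budget $Q$ has regret at least $\binom{n-t}2/\binom n2$, with the same bound on the exceptional probability.*

We plant one value in each domain, so that the planted values satisfy all constraints among themselves. On its own, a planted choice would show up in the very next table. We therefore add values that cancel the trace of up to $t$ planted or added choices. The tool is truncated inclusion–exclusion, in the spirit of (Linial and Nisan 1990). Below, $\triangle$ denotes symmetric difference.

**Lemma 3.** *For every finite set $J$ and integer $t\ge0$, there is a multiset $U$ of at most $\sum_{k=0}^t3^k\binom{|J|}k$ pairs $(A,S)$ of subsets of $J$ such that:*

1. *$(\emptyset,J)\in U$, and every member has $|A|\le t$;*
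2. *the multiset $\{A\triangle(S\cap B):(A,S)\in U\}$ is the same for all $B\subseteq J$ with $|B|\le t$.*

*Proof.* For $S\subseteq J$ with $|S|\le t$, let
$$\gamma_S=\sum_{R:\ S\subseteq R\subseteq J,\ |R|\le t}(-1)^{|R\setminus S|}.$$
For any real function $g$ on the subsets of $J$ and any $|B|\le t$,
$$\sum_S\gamma_S\,g(S\cap B)=\sum_{|R|\le t}\ \sum_{S\subseteq R}(-1)^{|R\setminus S|}g(S\cap B)=g(B).\tag{7}$$
Indeed, if $R\not\subseteq B$, the inner sum vanishes by pairing sets that differ in a fixed element of $R\setminus B$. The sum over $R\subseteq B$ equals $g(B)$ by Möbius inversion.

For each $|S|\le t$ and $A\subseteq S$, put $|\gamma_S|-\gamma_S[A=\emptyset]$ copies of $(A,S)$ into $U$. Add one copy of $(\emptyset,J)$. The map $A\mapsto A\triangle(S\cap B)$ permutes the subsets of $S$, so
$$\sum_{(A,S)\in U}g\big(A\triangle(S\cap B)\big)=g(B)-\sum_S\gamma_S\,g(S\cap B)+\sum_S|\gamma_S|\sum_{A\subseteq S}g(A).$$
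The first two terms cancel by (7), and the third does not depend on $B$. As $g$ is arbitrary, property 2 follows. Taking $g=1$ gives $|U|=\sum_S|\gamma_S|2^{|S|}\le\sum_{|R|\le t}3^{|R|}$. □

*Proof of Theorem 3.* Let $J_j=V\setminus\{j\}$ for (a), and $J_j=\{1,\dots,j-1\}$ for (b). Let $U_j$ be given by Lemma 3 for $J_j$, with copies treated as distinct elements.

*The instance.* Set $D_j=U_j\times\{1,\dots,M\}$. Each value $(u,k)$, with $u=(A,S)$, carries two sets $A_j$ and $S_j$. In all cases $A_j=A$. If $k=1$, the value is *active*, and $S_j$ is $S$ together with all variables outside $J_j\cup\{j\}$. If $k>1$, then $S_j=\emptyset$. The constraint between $i$ and $j$ costs 0 if
$$[j\in A_i]+[i\in A_j]+[j\in S_i]\,[i\in S_j]\tag{8}$$
is odd, and 1 otherwise. Call this instance $H$. Giving each $j$ the active value with $u=(\emptyset,J_j)$ satisfies every constraint, so $f^*=0$.

Let $H^0$ have the same domains, but with every $S_j$ replaced by $\emptyset$. An assignment satisfies at most $\sum_j|A_j|$ constraints of $H^0$. This is at most $nt$ in case (a). In case (b) it is at most
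$$\sum_j\min(t,j-1)=\binom n2-\binom{n-t}2.$$
So every assignment of $H^0$ has at least the cost stated in the theorem. It remains to show that the two instances are rarely told apart.

*The coupling.* Draw the handles of $H^0$ uniformly. We define those of $H$ from the root downwards. At a given name, and for an unassigned $j$, let $B$ be the set of assigned variables $i$ whose value in $H$ has $j\in S_i$. All these values are active.

Suppose that $|B|\le t$ and $B\subseteq J_j$. Comparing $B$ with $\emptyset$ in Lemma 3 gives a permutation $\psi$ of $U_j$ such that $\psi(A,S)=(A',S')$ implies $A'\triangle(S'\cap B)=A$. A handle that denotes $(u,1)$ in $H^0$ is made to denote $(\psi(u),1)$ in $H$. Every other handle denotes the same value in both. Writing $A_j^0$ for the set carried in $H^0$, every handle then satisfies
$$A_j\triangle(S_j\cap B)=A_j^0.\tag{9}$$
If the conditions on $B$ fail, all handles denote the same values in both instances.

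The permutation applied at a name depends only on the handles at its strict ancestors. The bijections of $H$ are therefore independent and uniform. A handle is active in $H$ exactly when it is active in $H^0$.

*Equal tables.* Call a name *good* if at most $t$ of its moves use active values. In case (b), consider only names that follow the fixed order. The conditions on $B$ hold at a good name and at all its ancestors.

Take a good name, an assigned variable $i$, and a handle of an unassigned variable $j$. By (9) at the node where $i$ was assigned, $A_i$ and $A_i^0$ differ only in variables assigned before $i$. Hence $[j\in A_i]=[j\in A_i^0]$. By (9) at the current node,
$$[i\in A_j]+[j\in S_i][i\in S_j]\equiv[i\in A_j^0]\pmod 2.$$
So (8) has the same parity in both instances, and the two tables are equal.

*Few active moves.* Run the algorithm on $H^0$. Its tables depend only on the first coordinates $u$ of the values behind the handles. Condition on all these coordinates and on the algorithm's coins, which fixes the names it opens. Along any fixed name, each move is still active with probability $1/M$. These events are independent, because the moves use bijections at different nodes.

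A name has at most $n-1$ moves. By a union bound, some opened name fails to be good with probability at most $Q\binom{n-1}{t+1}M^{-(t+1)}$. Otherwise the runs on $H$ and $H^0$ coincide, and the returned solution has the same cost in both. □

## 5 Comparison of the Bounds

We first compare the bounds for optimal solutions.

**Corollary 1.** *Fix a connected graph $G$ and let $d\to\infty$. The least budget with which an anonymous algorithm solves every pairwise DCOP on $G$ optimally, with probability at least $1/2$, is $\Theta(d^{\mathrm{td}(G)-1})$.*

*Proof.* Combine Theorem 1(a) with Theorem 2 for $M=\lfloor d/(n+2)^{\Delta-1}\rfloor$. □

On a fixed complete graph, every anonymous variant of DUCT thus needs $\Omega(d^{n-1})$ samples in the worst case. Domains of polynomial size already give an exponential bound.

**Corollary 2.** *For infinitely many $n$, there are pairwise DCOPs on the complete graph with $d=O(n^2)$ on which anonymous algorithms need budget $2^{\Omega(n)}$ to find an optimum with probability $1/2$.*

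*Proof.* Let $G$ be a 3-regular expander. Its treewidth, and hence its treedepth, is $\Omega(n)$ (Grohe and Marx 2009). Take the instance of Theorem 2 with $M=8$, and add a zero constraint on every non-edge.

An algorithm for the padded instance can be simulated on $G$. A node of the padded instance corresponds to at most $n$ nodes for $G$, one for each component of its unassigned variables. The simulator opens these, renumbers their handles by fresh random permutations, and pads the cost vectors with zeros. A budget of $Q$ becomes at most $nQ$, so $nQ\ge2^{\mathrm{td}(G)-2}$. □

For approximate solutions, the *minimax regret* is the least worst-case expected regret over all algorithms in a class.

**Corollary 3.** *Fix $n$ and $0\le t\le n-2$. Let $d\to\infty$, with $Q\ge nd^t$ and $Q=o(d^{t+1})$. For pairwise DCOPs on the complete graph, the minimax regret of fixed-order anonymous algorithms with budget $Q$ tends to*
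$$\frac{\binom{n-t}2}{\binom n2}=1-\frac{2t}{n-1}+\frac{t(t+1)}{n(n-1)}.$$
*For all anonymous algorithms with budget $Q$, it lies between $1-\frac{2t}{n-1}-o(1)$ and this value.*

*Proof.* Combine Theorem 1(b) with Theorem 3 for $M=\lfloor d/K\rfloor$. □

For a fixed order, the limiting regret is therefore a staircase in $\log_dQ$. Between two steps, further samples bring no worst-case gain.

**Corollary 4.** *For pairwise DCOPs on complete graphs, an anonymous algorithm achieves expected regret at most $1/2$ with budget $nd^{O(\log d)}$. When $d=16^n$, every anonymous algorithm with this guarantee needs budget $d^{\Omega(\log d)}$.*

*Proof.* The upper bound is Theorem 1(c). For the lower bound, apply Theorem 3(a) with $t=\lfloor(n-1)/8\rfloor$ and $M=4^n$. Then $K\le4^{n-1}$, so $KM\le d$. Also $t+1\ge n/8$. If $Q\le2^{n^2/4-n-1}$, the regret is at least $3/4$ with probability at least $3/4$, so its expectation exceeds $1/2$. □

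## 6 Conclusions

We determined the worst-case exponent of anonymous search for optimal solutions on every connected constraint graph. On complete graphs with a fixed order and large domains, we also determined its limiting regret between consecutive powers of $d$. In that setting, no confidence bound, backup or stopping rule lets DUCT improve on the worst case of enumeration followed by greedy completion.

These are bounds on search nodes for a restricted class, and they show where a worst-case improvement must come from. If values keep their identity across contexts, the root and its at most $nd$ children reveal every constraint of a complete graph. To go below our bounds, a sampler has to use that identity.

Three questions remain open. For dynamic orders, Corollary 3 leaves a gap of $t(t+1)/(n(n-1))$. We do not treat algorithms that merge contexts on sparse graphs. Finally, our constant-regret lower bound uses growing domains, and we do not know whether anonymous search needs exponentially many nodes for constant regret when the domain size is constant.
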